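# Low-Rank Spectral Learning with Error Linear in the Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for hidden Markov models are usually run with a model rank $k$ below the true rank. Kulesza, Rao, and Singh bounded the resulting prediction error by the largest omitted singular value $\sigma_{k+1}$ times a factor exponential in the sequence length $t$. We show that exponential growth really occurs for the algorithm they studied, and we determine its base asymptotically. We then remove it, with the same assumptions, the same statistics, and the same rank. A closed-form diagonal rescaling of the spectral parameters makes the error linear in $t$. Its constant is exponential in $k$, which is unavoidable for rescalings chosen from the spectrum. Two costlier corrections give bounds linear in $t$ and polynomial in all other parameters. For $m$ states and observation matrix $O$, the better bound is $2(t+1)m^{3/2}\sigma_{\min}^{-2}(O)\,\sigma_{k+1}$. In the worst case, no rank-$k$ model improves on it by more than an absolute constant.

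## 1 INTRODUCTION

Models with hidden state can be fit by local search on the likelihood, as in EM [Dempster et al., 1977], or by solving for their parameters directly from low-order moments. For hidden Markov models (HMMs), the standard method of the second kind is the spectral algorithm of Hsu et al. [2012]. It needs one singular value decomposition (SVD) and a few matrix products, and it is consistent when the model has the same rank as the process.

In applications the model rank is usually smaller, so some nonzero singular values are discarded. Kulesza et al. [2014] showed that this can be disastrous even when those values are tiny. They also proved a positive result: for a stationary HMM with a well-conditioned observation matrix, the error on sequences of length $t$ is controlled by the largest discarded singular value. Their bound is exponential in $t$, however. It is informative only for lengths logarithmic in the inverse of that singular value.

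This growth could come from the analysis, from the algorithm, or from the limited capacity of low-rank models. We show that it comes from the algorithm. Truncating the SVD can create a feedback loop among rarely visited states, so that the total mass of the predictions is multiplied at every step. We reduce the base of the known bound by a factor approaching two, and give an example showing that the new base is asymptotically correct.

Our main result is that the loop can be removed without raising the rank. The simplest way is to multiply each coordinate of the model's state by an explicit weight. This makes the error linear in $t$ at essentially no computational cost, with a constant that is exponential in the model rank. Refitting the operators under a stability constraint makes the constant polynomial. Normalizing them in the basis of hidden states gives the optimal worst-case dependence on the length, the number of states, and the conditioning simultaneously. None of these bounds requires mixing, a spectral gap, or a lower bound on the probabilities of the states.

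## 2 BACKGROUND

An HMM with $m$ states and $n$ observations has an initial distribution $\pi\in\mathbb R^m$, a transition matrix $T\in\mathbb R^{m\times m}$, and an observation matrix $O\in\mathbb R^{n\times m}$. Both matrices are column stochastic. With $D_x=\operatorname{diag}(O_{x\cdot})$ and $A_x=TD_x$,

$$\Pr(x_1,\dots,x_t)=\mathbf 1^\top A_{x_{t:1}}\pi,\qquad A_{x_{t:1}}=A_{x_t}\cdots A_{x_1}.$$

Throughout we make the assumptions of Kulesza et al. [2014]:

$$\operatorname{rank}(O)=m,\qquad \pi>0,\qquad T\pi=\pi. \tag{1}$$

Let $D_\pi=\operatorname{diag}(\pi)$ and $Q=TD_\pi$. Then $Q$ is nonnegative and $Q\mathbf 1=Q^\top\mathbf 1=\pi$. As in that paper, the learner has the exact probabilities of single observations, pairs, and triples:

$$P_1=O\pi,\qquad P_{21}=OQO^\top,\qquad P_{3x1}=OA_xQO^\top. \tag{2}$$

A *rank-$k$ model* consists of vectors $\boldsymbol b_1,\boldsymbol b_\infty\in\mathbb R^k$ and matrices $B_x\in\mathbb R^{k\times k}$. Its error at length $t\ge1$ is

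$$\mathrm{err}_t=\sum_{x_1,\dots,x_t}\left|\boldsymbol b_\infty^\top B_{x_{t:1}}\boldsymbol b_1-\Pr(x_1,\dots,x_t)\right|.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P_{21}$. Let $U_j$ and $V_j$ contain its first $j$ left and right singular vectors, and let $\Sigma_j=\operatorname{diag}(\sigma_1,\dots,\sigma_j)$. Fix $1\le k\le\operatorname{rank}(P_{21})$ and write $U,V,\Sigma$ for $U_k,V_k,\Sigma_k$. Low-rank spectral learning returns the *truncated model*

$$\boldsymbol b_1=U^\top P_1,\qquad B_x=U^\top P_{3x1}(U^\top P_{21})^+,\qquad \boldsymbol b_\infty^\top=P_1^\top(U^\top P_{21})^+, \tag{3}$$

where $^+$ denotes the pseudoinverse. From now on these symbols refer to Equation (3).

We will use the abbreviations

$$\kappa=\frac{\sqrt m}{\sigma_{\min}(O)},\qquad \lambda=\frac{1+\kappa}{2},\qquad \tau_j=\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2},\qquad \varepsilon_j=\kappa^2\tau_j.$$

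Note that $1\le\lambda\le\kappa$ and $\varepsilon_k\le\sqrt m\,\kappa^2\sigma_{k+1}$. The theorem of Kulesza et al. [2014] states that, for $m\ge4$, the truncated model satisfies

$$\mathrm{err}_t\le\sqrt m\,\kappa^{t+3}\sigma_{k+1}. \tag{4}$$

Their analysis starts by expressing the model in terms of the HMM. We have $P_{21}(U^\top P_{21})^+=U$. Also $O^+P_{21}=QO^\top$, so $P_{3x1}=OA_xO^+P_{21}$ and $P_1^\top=\mathbf 1^\top O^+P_{21}$. Therefore

$$\boldsymbol b_1=U^\top O\pi,\qquad B_x=U^\top OA_xO^+U,\qquad \boldsymbol b_\infty^\top=\mathbf 1^\top O^+U. \tag{5}$$

Given nonnegative weights $F=\operatorname{diag}(f_1,\dots,f_k)$, we call $(F\boldsymbol b_1,\{FB_x\},\boldsymbol b_\infty)$ a *shrunken model*. Truncation is the case $F=I$. By Equation (5), a shrunken model predicts

$$\mathbf 1^\top MA_{x_t}\cdots MA_{x_1}M\pi,\qquad M=O^+UFU^\top O. \tag{6}$$

## 3 CHALLENGES FOR PREDICTING LONG SEQUENCES

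We give three examples, which limit in turn truncation, shrinkage, and arbitrary rank-$k$ models. All satisfy Equation (1).

In every example, each state emits uniformly from its own private set of symbols. These sets have size $1$ or $g$, where $g\ge1$ is any integer, and at least one has size $g$. Thus $\sigma_{\min}(O)=g^{-1/2}$ and $\kappa^2=mg$. Taking $g=1$ gives $O=I$.

### 3.1 Limits of truncation and shrinkage

With private symbols the observations form a Markov chain, so $P_{3x1}=P_{21}e_xe_x^\top P_{21}/[P_1]_x$. Moreover $P_1=P_{21}\mathbf 1=P_{21}^\top\mathbf 1$.

Suppose that the chain splits into closed classes and that the nonzero singular values of $P_{21}$ are distinct. Then $\hat P=UFU^\top P_{21}$ is block diagonal. Restrict $\hat P$ and $D=\operatorname{diag}(P_1)$ to the symbols of one class. By Equation (3), the shrunken model assigns to the length-$t$ sequences in that class a total of

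$$\mu_t=\mathbf 1^\top\hat P(D^{-1}\hat P)^t\mathbf 1. \tag{7}$$

Their true probability is $\mu=\mathbf 1^\top D\mathbf 1$, so $\mathrm{err}_t\ge|\mu_t-\mu|$. We also use Equation (7) to define $\mu_0$.

The class that causes trouble is a *star*. It has a hub with one symbol and $L$ leaves with $g$ symbols each. Let $\ell=Lg$, choose $\alpha>\beta>0$, and put $a=\sqrt{\ell\alpha\beta}$. In $Q$, the hub-to-hub entry is $\alpha-\beta$, every entry between the hub and a leaf is $a/L$, and entries between leaves are zero.

The star's block of $P_{21}$ is supported on the plane spanned by the indicator of the hub symbol and the unit vector constant on the leaf symbols. In that basis,

$$P_{21}=\begin{bmatrix}\alpha-\beta&\sqrt{\alpha\beta}\\ \sqrt{\alpha\beta}&0\end{bmatrix},\qquad D=\begin{bmatrix}\alpha-\beta+a&0\\0&a/\ell\end{bmatrix},\qquad \mathbf 1=\begin{bmatrix}1\\ \sqrt\ell\end{bmatrix}.$$

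The eigenvalues are $\alpha$ and $-\beta$, with unit eigenvectors $u\propto(\sqrt\alpha,\sqrt\beta)$ and $u'\propto(\sqrt\beta,-\sqrt\alpha)$. If they receive weights $f$ and $f'$, where an omitted vector has weight zero, then $\hat P=f\alpha uu^\top-f'\beta u'u'^\top$. Since $\mu=\mathbf 1^\top P_{21}\mathbf 1$,

$$\mu_0-\mu=\frac{(1-f')\beta(\sqrt{\ell\alpha}-\sqrt\beta)^2-(1-f)\alpha(\sqrt\alpha+\sqrt{\ell\beta})^2}{\alpha+\beta}. \tag{8}$$

**First example.** *Let $2\le k<m$ and $\ell=(1-k/m)\kappa^2\ge9$. There are HMMs with arbitrarily small $\sigma_{k+1}=\tau_k>0$ for which the truncated model has*

$$\mathrm{err}_t\ge\frac{\ell}{5}\left(\frac{\sqrt\ell}{2}\right)^t\sigma_{k+1}\qquad\text{for all }t. \tag{9}$$

Take a star with $m-k$ leaves and small $\alpha$. Divide the remaining probability among $k-1$ absorbing states with one symbol each, in distinct amounts exceeding $\alpha$. Each absorbing state contributes its probability as a singular value. Hence $\sigma_k=\alpha$ and $\sigma_{k+1}=\beta$, and truncation sets $f=1$, $f'=0$.

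On the star, Equation (7) becomes $\mu_t=\rho^t\mu_0$, with $\rho=\alpha u^\top D^{-1}u$. Both $\rho$ and $(\mu_0-\mu)/\beta$ depend only on $\ell$ and $\beta/\alpha$. As $\beta/\alpha\to1$,

$$\rho\to\frac{\ell^{1/2}+\ell^{-1/2}}{2}>\frac{\sqrt\ell}{2},\qquad \frac{\mu_0-\mu}{\beta}\to\frac{(\sqrt\ell-1)^2}{2}>\frac\ell5.$$

Fix a ratio for which both strict inequalities hold. Then $\rho>1$, and $\mathrm{err}_t\ge\rho^t(\mu_0-\mu)$ gives Equation (9).

Equation (8) also suggests a remedy: the mass created by dropping one direction can be removed by shrinking the preceding one. But that shrinkage can itself create mass, so the correction must be passed up the spectrum.

**Second example.** *Let $2\le k\le m-2$ and $\ell=(1-(k+1)/m)\kappa^2$. Consider any rule that chooses $F$ from $O$ and the singular values of $P_{21}$. If it guarantees $\mathrm{err}_t\le Ct\,\tau_k$ for all $t$ and all HMMs with these values of $m$ and $\kappa$, then*

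$$C\ge\ell^k. \tag{10}$$

We build $k$ HMMs with the same $O$ and the same spectrum. There are $m-k-1$ leaves with $g$ symbols each, and $k+1$ other states with one symbol each. The nonzero singular values are $\sigma_1=1/2$ and $\sigma_j=z^j$ for $2\le j\le k+1$, where $z>0$ is small.

- In HMM 1, the leaves form a class of probability $\ell\sigma_2$ with uniform transitions. This contributes the singular value $\sigma_2$.
- In HMM $j$, for $2\le j\le k$, the leaves and one hub form a star with $(\alpha,\beta)=(\sigma_j,\sigma_{j+1})$.

In each HMM, absorbing states supply the remaining values among $\sigma_2,\dots,\sigma_{k+1}$. Two states are left, with total probability $w\in(1/2,1)$. They form a class whose successive states are drawn independently from a positive distribution $o$ with $w\|o\|_2^2=1/2$. This supplies $\sigma_1$.

The rule must use the same weights on all $k$ HMMs. On a star, $\mu_t=\phi^\top S^{t+1}\phi$, where $\phi=D^{1/2}\mathbf 1$ and $S=D^{-1/2}\hat PD^{-1/2}$ is symmetric. For odd $t$, Jensen's inequality gives $\mu_t\ge\mu(\mu_0/\mu)^{t+1}$. A linear error bound therefore forces $\mu_0\le\mu$. By Equation (8), with $f_{k+1}=0$,

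$$(1-f_j)\sigma_j\ge\ell_z(1-f_{j+1})\sigma_{j+1}\quad(2\le j\le k),\qquad \ell_z=\left(\frac{\sqrt\ell-\sqrt z}{1+\sqrt{\ell z}}\right)^2.$$

Thus $(1-f_2)\sigma_2\ge\ell_z^{k-1}\tau_k$, and in particular $f_2<1$. On the leaf class of HMM 1, Equation (7) now gives

$$\mathrm{err}_1\ge\ell\sigma_2(1-f_2^2)\ge\ell\,\ell_z^{k-1}\tau_k.$$

Letting $z\to0$ proves Equation (10).

### 3.2 Limits of arbitrary low-rank models

The last example applies however the model is obtained.

**Third example.** *Let $k\ge2$ and $m=4d$, where $d\ge6^k$ is a power of two. For each $0<\eta\le1/4$ there is an HMM with $\sqrt m\,\kappa^2\sigma_{k+1}=2\eta$ on which every rank-$k$ model has*

$$\mathrm{err}_t\ge\frac{t}{64}\sqrt m\,\kappa^2\sigma_{k+1}\qquad\text{for }2\le t\le\frac1{2\eta}. \tag{11}$$

Let $H$ be a symmetric $d\times d$ Hadamard matrix, and let $E$ be the $2d\times2d$ matrix with all entries $1/(2d)$. Set

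$$W=E+\frac1{2d}\begin{bmatrix}H&-H\\-H&H\end{bmatrix},\qquad T=\begin{bmatrix}(1-\eta)E&\eta W\\ \eta W&(1-\eta)E\end{bmatrix}.$$

Take $\pi$ uniform and give every state $g$ symbols. The nonzero singular values of $T$ are $1$, $1-2\eta$, and $\eta/\sqrt d$, the last with multiplicity $2d$. Those of $P_{21}$ are smaller by the factor $mg=\kappa^2$. This gives the stated value of $\sigma_{k+1}$.

The columns of $W$ are probability vectors at pairwise $L_1$ distance at least $1$. At most $6^k$ of them lie at distance less than $1/4$ from a given $k$-dimensional subspace. Indeed, inside that subspace, the balls of radius $1/4$ around their approximations are disjoint and lie in a ball of radius $3/2$, so we can compare volumes. Hence any matrix of rank at most $k$ differs from $W$ by at least $d/4$ in entrywise $L_1$ norm.

Fix $1\le s<t$, and consider the sequences emitted by the first half of the states through time $s$ and by the second half afterwards. Group them by the states that emit $x_{s+1}$ and $x_s$. The true probabilities of these groups form the matrix $\eta(1-\eta)^{t-2}W/(4d)$. The model's totals form a matrix of rank at most $k$, since they factor through its state at time $s$. These sequences therefore contribute at least $\eta(1-\eta)^{t-2}/16$ to the error.

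Varying $s$ and exchanging the halves gives $2(t-1)\ge t$ disjoint sets of sequences. Since $(1-\eta)^{t-2}\ge1/2$, the error is at least $t\eta/32$, which is Equation (11).

## 4 ERROR BOUNDS

By the first example, a bound linear in $t$ requires a change to the algorithm. We consider three changes. Each produces a single rank-$k$ model that is used for all lengths.

**Graded shrinkage.** Use the shrunken model with weights

$$f_j=1-\prod_{i=j}^k\theta_i,\qquad \theta_i=\min\left\{1,\frac{7\kappa^2\tau_i}{\tau_{i-1}}\right\}. \tag{12}$$

**Stable refitting.** Keep $\boldsymbol b_1$ and $\boldsymbol b_\infty$. Replace the $B_x$ by matrices $\tilde B_x$ that minimize $\sum_x\|(\tilde B_x-B_x)\Sigma\|_2$ subject to

$$\sum_{x_1,\dots,x_s}\left|\boldsymbol b_\infty^\top\tilde B_{x_{s:1}}\boldsymbol b\right|\le\kappa\|\boldsymbol b\|_2\qquad\text{for all }s\ge0,\ \boldsymbol b\in\mathbb R^k. \tag{13}$$

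**Normalization.** Let $c_i$ be the $L_1$ norm of column $i$ of $O^+UU^\top OT$, and let $G$ be diagonal with $G_{ii}=1/\max\{1,c_i\}$. Keep $\boldsymbol b_\infty$ and use

$$\boldsymbol b_1^\circ=U^\top OTG\pi,\qquad B_x^\circ=U^\top OTGD_xO^+U. \tag{14}$$

Equation (14) refers to the parameters of the HMM. We explain below how to obtain it from the statistics.

**Theorem 1.** *Suppose that Equation (1) holds and $1\le k\le\operatorname{rank}(P_{21})$. Recall that $\varepsilon_k\le m^{3/2}\sigma_{\min}^{-2}(O)\,\sigma_{k+1}$. For every $t\ge1$,*

$$\begin{aligned}
\text{(a) graded shrinkage gives}\quad&\mathrm{err}_t\le3t\,(7\kappa^2)^k\,\varepsilon_k,\\
\text{(b) stable refitting gives}\quad&\mathrm{err}_t\le3t\,\sqrt k\,\kappa^2\,\varepsilon_k,\\
\text{(c) normalization gives}\quad&\mathrm{err}_t\le2(t+1)\,\varepsilon_k.
\end{aligned}$$

The same tools sharpen the analysis of the unmodified algorithm.

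**Theorem 2.** *Under the same conditions, the truncated model satisfies*

$$\mathrm{err}_t\le\varepsilon_k\min\left\{\sum_{s=0}^t\lambda^s,\ \ \lambda\sum_{s=0}^t\Big(1+\frac{\varepsilon_k}{\sigma_k}\Big)^s\right\}.$$

Both theorems remain true if $\kappa$ is replaced by any larger number throughout the constructions and bounds. The learner therefore needs only an upper bound on $\kappa$.

Each example has a corresponding upper bound. Theorem 1(c) is within a factor of $256$ of Equation (11). By Equation (10), the factor $\kappa^{2k}$ in Theorem 1(a) is necessary for weights chosen from the spectrum, although a gap of order $7^k\kappa^2$ remains for large $m$. Theorem 2 improves Equation (4) at every length, and the ratio of its base $\lambda$ to the base in Equation (9) tends to one as $m/k\to\infty$. Its second bound shows that truncation has error at most $e\lambda(t+1)\varepsilon_k$ as long as $t\le\sigma_k/\varepsilon_k$.

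The corrections differ in cost. Graded shrinkage needs no further singular vectors, since $\tau_j^2=\|P_{21}\|_F^2-\sum_{i\le j}\sigma_i^2$. Stable refitting uses only the truncated model, $\Sigma$, and $\kappa$, but it is a non-convex problem.

Normalization can be applied to any HMM that satisfies Equation (1), respects the bound $\kappa$, and has the given statistics. All such HMMs generate the same process, by Theorem 2 with $k=\operatorname{rank}(P_{21})$. Thus the rate in Theorem 1(c) is always attainable from the statistics and $\kappa$ alone. When $T$ is invertible, the parameters can be found by linear algebra, following Mossel and Roch [2006] and Hsu et al. [2012]. With $K=U_m^\top OT$, Equation (2) gives

$$U_m^\top P_{3x1}\Big(U_m^\top\sum_yP_{3y1}\Big)^+=KD_xK^{-1}.$$

Simultaneous diagonalization recovers $O$ up to the order of its columns. Then $\pi=O^+P_1$ and $Q=O^+P_{21}(O^+)^\top$.

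In prior work, Siddiqi et al. [2010] treated the case $\sigma_{k+1}=0$. For $\sigma_{k+1}>0$, Equation (4) is the best earlier bound we know in this setting. Kulesza et al. [2015] bound a weighted loss by the discarded singular values when sufficiently large sets of statistics are used. Balle et al. [2019] obtain $L_2$ bounds by truncating a canonical form derived from the infinite Hankel matrix. Theorem 1 instead controls the unweighted $L_1$ error at each length using only triples.

Our last two corrections build on existing ideas. Siddiqi et al. [2007] imposed stability constraints when learning linear dynamical systems, and Equation (13) resembles the B-stability condition of Chen et al. [2023]. The telescoping arguments for parts (b) and (c) follow Hsu et al. [2012] and Jin et al. [2020]. The latter obtain polynomial dependence on the horizon for arbitrary $T$ by searching over full-size models. For fully observed chains, Zhang and Wang [2020] normalize a truncated SVD after removing its negative entries, a step that need not preserve the rank.

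The proofs rest on three lemmas. For a matrix $Z$ with $m$ rows, define

$$\mathcal AZ=[A_1Z\ \cdots\ A_nZ],\qquad \|Z\|=\sum_{i,h}|Z_{ih}|,\qquad \|Z\|_\pi=\max_i\frac1{\pi_i}\sum_h|Z_{ih}|.$$

The columns of $\mathcal A^s\pi$ are the unnormalized beliefs after all sequences of length $s$, and $\|\mathcal A^s\pi\|=\|\mathcal A^s\pi\|_\pi=1$. The first norm measures total mass. The second measures how heavily any state is loaded relative to its stationary probability.

The matrices $D_x$ are nonnegative and sum to $I$. Hence for any $m\times m$ matrix $K$, with absolute values and inequalities taken entrywise,

$$\sum_x|KD_xZ|\mathbf 1\le|K|\,|Z|\mathbf 1. \tag{15}$$

The first lemma expresses the prediction error in these terms.

**Lemma 1.** *The map $\mathcal A$ increases neither norm. Every shrunken model, with $M$ as in Equation (6), satisfies*

$$\mathrm{err}_t\le\left\|(M\mathcal A)^{t+1}\pi-\mathcal A^{t+1}\pi\right\|.$$

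*Proof.* For the first claim, apply Equation (15) with $K=T$, and use $\mathbf 1^\top T=\mathbf 1^\top$ and $T\pi=\pi$.

For the second, index the columns of the displayed difference by $(x_0,\dots,x_t)$. Since $\sum_{x_0}A_{x_0}\pi=\pi$, summing over the rows and over $x_0$ gives the prediction in Equation (6) minus $\Pr(x_1,\dots,x_t)$. Now apply the triangle inequality. □

Let $M_j=O^+U_jU_j^\top O$, and let $M_0=0$. The next lemma describes how these projections act between the two norms. Part (iii) refines Lemma 2 of Kulesza et al. [2014].

**Lemma 2.** *For $1\le j\le k$ and every $Z$:*

(i) $\|M_jZ\|\le\lambda\|Z\|$ *and* $\|(I-M_j)Z\|\le\lambda\|Z\|$;

(ii) $\|M_j\mathcal AZ\|_\pi\le\lambda\|Z\|_\pi$;

(iii) $\|(I-M_j)Q\|\le\varepsilon_j$ *and* $\|(I-M_j)\mathcal AZ\|\le\varepsilon_j\|Z\|_\pi$;

(iv) $\|M_jZ\|_\pi\le\|Z\|/\sigma_j$.

*Part (iii) also holds for $j=0$.*

*Proof.* We use $\|Oz\|_2\le\|z\|_1$ and $\|O^+w\|_1\le\kappa\|w\|_2$.

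(i) We have $2M_j-I=O^+(2U_jU_j^\top-I)O$, and the middle factor is orthogonal. Hence $\|(2M_j-I)z\|_1\le\kappa\|z\|_1$. The matrices $M_j$ and $I-M_j$ equal $\frac12(I\pm(2M_j-I))$.

(ii) Let $N_j=O^+V_jV_j^\top O$. The argument for (i) gives $\|N_jz\|_1\le\lambda\|z\|_1$. Since $U_jU_j^\top P_{21}=P_{21}V_jV_j^\top$,

$$M_jQ=O^+U_jU_j^\top P_{21}(O^+)^\top=QN_j^\top.$$

Row $i$ of $Q$ has $L_1$ norm $\pi_i$, so $|M_jQ|\mathbf 1\le\lambda\pi$. By Equation (15),

$$|M_j\mathcal AZ|\mathbf 1\le\|Z\|_\pi|M_jT|\pi=\|Z\|_\pi|M_jQ|\mathbf 1\le\lambda\|Z\|_\pi\,\pi.$$

(iii) The $m\times m$ matrix

$$(I-M_j)Q=O^+(P_{21}-U_jU_j^\top P_{21})(O^+)^\top$$

has Frobenius norm at most $\sigma_{\min}^{-2}(O)\tau_j$. Its entrywise $L_1$ norm is at most $m$ times as large. The second inequality follows from Equation (15) with $K=(I-M_j)T$.

(iv) From $U_j\Sigma_j=P_{21}V_j$ we get

$$O^+U_j\Sigma_j=QO^\top V_j. \tag{16}$$

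Thus $M_jz=QO^\top w$, where $w=V_j\Sigma_j^{-1}U_j^\top Oz$ satisfies $\|w\|_\infty\le\|w\|_2\le\|z\|_1/\sigma_j$. The matrix $QO^\top$ is nonnegative with row sums $\pi$, so $|M_jz|\le\pi\|z\|_1/\sigma_j$. Sum over the columns of $Z$. □

The last lemma handles graded shrinkage, which we view as truncation at a random rank redrawn at every step. The randomness is used only in the analysis. An occasional projection to a lower rank limits the load that earlier errors can place on rare states, by Lemma 2(iv). This in turn limits later errors, by Lemma 2(iii).

For $0\le j\le k$ let $q_j=\theta_{j+1}\cdots\theta_k$, with $q_k=1$. Let $J_1,J_2,\dots$ be independent variables in $\{0,\dots,k\}$ with $\mathbb P(J_s\le j)=q_j$. Then $\mathbb P(J_s\ge j)=f_j$ for $j\ge1$, so $\mathbb EM_{J_s}=M$. Define

$$Z_0=\pi,\qquad Z_s=M_{J_s}\mathcal AZ_{s-1},\qquad \delta_s=\|(I-M_{J_s})\mathcal AZ_{s-1}\|.$$

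**Lemma 3.** *If $\tau_k>0$, then for every $N\ge1$,*

$$\mathbb E\sum_{s=1}^N\delta_s\,\mathbb I[J_s\ge1]\le\tfrac12\lambda\sigma_1q_0N.$$

*Proof.* Call $j$ *active* if $\mathbb P(J_s=j)>0$. The active ranks are $0$ and those $j\ge1$ with $\theta_j<1$. If only $0$ is active there is nothing to prove. Otherwise, for an active $j\ge1$, let $j^-$ be the preceding active rank, so that $q_{j^-}=\theta_jq_j$.

Put $a_j=q_j\varepsilon_j$. For active $j\ge1$ we have $\tau_j<\tau_{j-1}/7$, and so $\sigma_j\ge\tau_{j-1}-\tau_j\ge\frac67\tau_{j-1}$. Hence $\theta_j\sigma_j\ge6\varepsilon_j$. Using also $\tau_{j^-}\ge\sigma_j$, we obtain

$$q_{j^-}\sigma_j\ge6a_j,\qquad a_{j^-}\ge6\kappa^2a_j. \tag{17}$$

Set $J_0=0$, and let $r_j(s)$ be the last time $r<s$ with $J_r\le j$. Define the finite quantities

$$R_j=\mathbb E\sum_{s=1}^N\delta_s\,\mathbb I[J_s\ge j],\qquad C_j=\mathbb E\sum_{s=1}^N\|Z_{r_j(s)}\|_\pi.$$

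We will bound each in terms of the other, for active $j\ge1$. Since $\mathcal A$ does not increase $\|\cdot\|$, telescoping gives, for $r<s$,

$$\|\mathcal AZ_{s-1}-\mathcal A^{s-r}Z_r\|\le\sum_{r<i<s}\delta_i. \tag{18}$$

*Bounding $R_j$.* Suppose that $J_s=j$, and let $r=r_j(s)$. Equation (18), Lemma 1, and Lemma 2(i) and (iii) give

$$\delta_s\le\varepsilon_j\|Z_r\|_\pi+\lambda\sum_{r<i<s}\delta_i.$$

Every $i$ in the sum has $J_i>j$, and the intervals $(r,s)$ are disjoint for distinct times $s$ with $J_s=j$. Moreover $\|Z_{r_j(s)}\|_\pi$ is independent of $J_s$, and $\mathbb P(J_s=j)\le q_j$. Summing over these times and taking expectations gives $R_j-R_{j+1}\le a_jC_j+\lambda R_{j+1}$. That is,

$$R_j\le a_jC_j+(1+\lambda)R_{j+1}. \tag{19}$$

*Bounding $C_j$.* For any $s$, let $r=r_j(s)$ and $r'=r_{j^-}(s)\le r$. If $r'<r$, then $J_r=j$ and

$$Z_r=M_j\mathcal A^{r-r'}Z_{r'}+M_j\big(\mathcal AZ_{r-1}-\mathcal A^{r-r'}Z_{r'}\big).$$

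By Equation (18), Lemma 1, and Lemma 2(ii) and (iv),

$$\|Z_r\|_\pi\le\lambda\|Z_{r'}\|_\pi+\frac1{\sigma_j}\sum_{r'<i<s}\delta_i.$$

This inequality is trivial if $r'=r$.

An index $1\le i<s$ occurs in the sum exactly when $J_i,\dots,J_{s-1}$ are all at least $j$. Since $\delta_i$ depends only on $J_1,\dots,J_i$, its expected contribution to the sum is

$$(1-q_{j^-})^{s-1-i}\,\mathbb E\big[\delta_i\,\mathbb I[J_i\ge j]\big].$$

Summing the geometric series over $s$ and applying Equation (17),

$$C_j\le\lambda C_{j^-}+\frac{R_j}{q_{j^-}\sigma_j}\le\lambda C_{j^-}+\frac{R_j}{6a_j}. \tag{20}$$

*Combining the bounds.* We show by downward induction over the active $j\ge1$ that

$$R_j\le3\lambda a_jC_{j^-}. \tag{21}$$

If $j$ is the largest active rank, then $R_{j+1}=0$. Otherwise let $j^+$ be the next active rank, so that $R_{j+1}=R_{j^+}$. The inductive hypothesis, the inequality $\lambda(1+\lambda)\le2\kappa^2$, and Equation (17) give

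$$(1+\lambda)R_{j+1}\le6\kappa^2a_{j^+}C_j\le a_jC_j.$$

In both cases, Equations (19) and (20) yield

$$R_j\le2a_jC_j\le2\lambda a_jC_{j^-}+R_j/3,$$

which rearranges to Equation (21).

Finally take the smallest active $j\ge1$. Then $R_1=R_j$ and $j^-=0$. Each $Z_{r_0(s)}$ is either $\pi$ or zero, so $C_0\le N$. Equation (17) gives $a_j\le q_0\sigma_1/6$. Substituting in Equation (21) finishes the proof. □

We can now prove the theorems, starting with the unmodified algorithm.

*Proof of Theorem 2.* Let $X_s=(M_k\mathcal A)^s\pi$ and $Y_s=X_s-\mathcal A^s\pi$. Then $Y_0=0$, and $\mathrm{err}_t\le\|Y_{t+1}\|$ by Lemma 1. We can write $Y_s$ in two ways:

$$Y_s=M_k\mathcal AY_{s-1}-(I-M_k)\mathcal A^s\pi=\mathcal AY_{s-1}-(I-M_k)\mathcal AX_{s-1}.$$

By Lemma 2(i) and (iii), the first expression gives $\|Y_s\|\le\lambda\|Y_{s-1}\|+\varepsilon_k$. This proves the first bound.

The second expression gives $\|Y_s\|\le\|Y_{s-1}\|+\varepsilon_k\|X_{s-1}\|_\pi$. We have $\|X_0\|_\pi=1$. For $s\ge1$, Lemma 2(ii) and (iv) give

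$$\|X_s\|_\pi\le\|M_k\mathcal A^s\pi\|_\pi+\|M_k\mathcal AY_{s-1}\|_\pi\le\lambda+\|Y_{s-1}\|/\sigma_k.$$

Hence $y_s=\max_{i\le s}\|Y_i\|$ satisfies $y_s\le(1+\varepsilon_k/\sigma_k)y_{s-1}+\lambda\varepsilon_k$. This proves the second bound. □

*Proof of Theorem 1.* We treat (c) before (b), because it supplies a feasible point for the refitting problem.

(a) If $\tau_k=0$, then $F=I$ and the error is zero by Theorem 2. Otherwise let $N=t+1$. Independence gives $\mathbb EZ_N=(M\mathcal A)^N\pi$, so by Lemma 1 and convexity,

$$\mathrm{err}_t\le\mathbb E\|Z_N-\mathcal A^N\pi\|.$$

With probability at most $Nq_0$, one of $J_1,\dots,J_N$ is zero. In that case $Z_N=0$ and the norm equals one. Otherwise the norm is at most $\sum_s\delta_s\,\mathbb I[J_s\ge1]$, by telescoping. Lemma 3 therefore gives

$$\mathrm{err}_t\le Nq_0\left(1+\tfrac12\lambda\sigma_1\right).$$

By Lemma 2(iii) with $j=0$, we have $1=\|Q\|\le\kappa^2\tau_0$. Also $\lambda\sigma_1\le\kappa^2\tau_0$. Finally, Equation (12) gives $q_0\le(7\kappa^2)^k\tau_k/\tau_0$. Thus

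$$\mathrm{err}_t\le\tfrac32(t+1)(7\kappa^2)^k\varepsilon_k\le3t(7\kappa^2)^k\varepsilon_k.$$

(c) Let $\tilde T=M_kTG$. Its columns have $L_1$ norm at most one, and the normalized model predicts $\mathbf 1^\top\tilde TD_{x_t}\cdots\tilde TD_{x_1}\tilde T\pi$.

Put $d_i=\|(I-M_k)Te_i\|_1$. Then $c_i\le1+d_i$, and $\sum_i\pi_id_i\le\varepsilon_k$ by Lemma 2(iii). Normalization moves column $i$ of $M_kT$ by $\max\{0,c_i-1\}\le d_i$ in $L_1$ norm. Also $1-G_{ii}\le\max\{0,c_i-1\}$. Consequently,

$$\|(\tilde T-T)D_\pi\|\le2\varepsilon_k,\qquad \sum_i\pi_i(1-G_{ii})\le\varepsilon_k. \tag{22}$$

Define $\tilde{\mathcal A}$ like $\mathcal A$, with $\tilde T$ in place of $T$. By Equation (15), it does not increase $\|\cdot\|$, and $\|(\tilde{\mathcal A}-\mathcal A)\mathcal A^s\pi\|\le\|(\tilde T-T)D_\pi\|$. Summing out $x_0$ as in Lemma 1 and telescoping,

$$\mathrm{err}_t\le\|\tilde{\mathcal A}^{t+1}\pi-\mathcal A^{t+1}\pi\|\le\sum_{s=0}^t\|\tilde{\mathcal A}^{t-s}(\tilde{\mathcal A}-\mathcal A)\mathcal A^s\pi\|\le2(t+1)\varepsilon_k.$$

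(b) The operators $B_x^\circ$ satisfy Equation (13), since for them its left side is at most

$$\|\tilde{\mathcal A}^sO^+U\boldsymbol b\|\le\|O^+U\boldsymbol b\|_1\le\kappa\|\boldsymbol b\|_2.$$

By Equations (5) and (16),

$$(B_x-B_x^\circ)\Sigma=\sum_i(1-G_{ii})\,O_{xi}\,(U^\top OTe_i)(V^\top OQ^\top e_i)^\top.$$

The two vectors in each term have $L_2$ norms at most $1$ and $\pi_i$. Summing over $x$ and using Equation (22) shows that the objective at $\{B_x^\circ\}$ is at most $\varepsilon_k$. The feasible set is closed and the objective is continuous and coercive. A minimizer therefore exists, and it satisfies

$$\sum_x\|(\tilde B_x-B_x)\Sigma\|_2\le\varepsilon_k. \tag{23}$$

For a history $h=(x_1,\dots,x_s)$ with $s\ge0$, write $A_h=A_{x_{s:1}}$ and $\boldsymbol b(h)=U^\top OA_h\pi$. We have $A_h\pi=Qz_h$, where the vectors $z_h$ are nonnegative and sum to $\mathbf 1$ over the histories of length $s$. Explicitly, $z_h=\mathbf 1$ if $s=0$, and $z_h=D_\pi^{-1}D_{x_s}A_{x_{s-1:1}}\pi$ otherwise. Lemma 2(iii) then gives

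$$\sum_h\|(I-M_k)A_h\pi\|_1\le\varepsilon_k. \tag{24}$$

Since $\Sigma^{-1}U^\top OQ=(O^+V)^\top$, we also have

$$\sum_h\|\Sigma^{-1}\boldsymbol b(h)\|_2\le\sum_i\|(O^+V)^\top e_i\|_2\le\sqrt m\,\|O^+V\|_F\le\sqrt k\,\kappa. \tag{25}$$

By Equation (5), the residual of one update is

$$\xi(h,x)=\tilde B_x\boldsymbol b(h)-\boldsymbol b(hx)=(\tilde B_x-B_x)\boldsymbol b(h)-U^\top OA_x(I-M_k)A_h\pi.$$

Use Equations (23) and (25) on the first term. On the second, use $\sum_x\|U^\top OA_xz\|_2\le\|z\|_1$ and Equation (24). For each history length this gives

$$\sum_{h,x}\|\xi(h,x)\|_2\le(\sqrt k\,\kappa+1)\varepsilon_k.$$

The empty history has $\boldsymbol b(h)=\boldsymbol b_1$. Telescoping, the prediction for $x_1,\dots,x_t$ minus its true probability equals

$$\sum_{s=1}^t\boldsymbol b_\infty^\top\tilde B_{x_{t:s+1}}\,\xi\big((x_1,\dots,x_{s-1}),x_s\big)-\mathbf 1^\top(I-M_k)A_{x_{t:1}}\pi.$$

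Sum absolute values over all sequences, applying Equation (13) to the suffixes and Equation (24) to the last term. We obtain

$$\mathrm{err}_t\le t\kappa(\sqrt k\,\kappa+1)\varepsilon_k+\varepsilon_k\le3t\sqrt k\,\kappa^2\varepsilon_k.\qquad\square$$

## 5 DISCUSSION

Our bounds still depend on the conditioning of $O$, and the third example shows that they must. Kulesza et al. [2014] asked whether grouping consecutive observations can provably help when $O$ is poorly conditioned. Our proofs give a sufficient condition.

Fix a window length $w$. Let column $i$ of $O_{\rm f}$ be the distribution of $w$ consecutive observations given that the first is emitted by state $i$. Define $O_{\rm p}$ in the same way, conditioning on the state that emits the last. Form $P_1$ from one window, $P_{21}$ from two adjacent windows, and $P_{3x1}$ from two windows separated by the symbol $x$. Then

$$P_1=O_{\rm f}\pi=O_{\rm p}\pi,\qquad P_{21}=O_{\rm f}QO_{\rm p}^\top,\qquad P_{3x1}=O_{\rm f}A_xQO_{\rm p}^\top.$$

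The proofs of the two theorems never use that the outer factors in Equation (2) are equal, or that they are related to $D_x$. They use only that each is column stochastic with smallest singular value at least $\sqrt m/\kappa$. Both theorems therefore hold whenever $O_{\rm f}$ and $O_{\rm p}$ have rank $m$, even if $O$ does not, with

$$\kappa=\frac{\sqrt m}{\min\{\sigma_{\min}(O_{\rm f}),\sigma_{\min}(O_{\rm p})\}}.$$

One reads $O$ as $O_{\rm f}$ where it accompanies $U$, and as $O_{\rm p}$ where it accompanies $V$.

Two limitations remain. The first is computational. Graded shrinkage is always cheap, but its constant is exponential in $k$. Normalization attains the optimal rate, but we can compute it efficiently only when $T$ is invertible or $O$ is known, and we have no efficient method for stable refitting. We do not know whether a rank-$k$ model with error $t\cdot\mathrm{poly}(\kappa)\,\sigma_{k+1}$ can be found in polynomial time for every $T$.

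The second is that, like Equation (4), our results assume exact statistics. This matters most for normalization, since recovering $O$ uses the smallest singular values of $P_{21}$. Graded shrinkage and stable refitting invert only the retained ones, which makes them the natural candidates for a finite-sample analysis.
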